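# Estimating the Extreme Value Index of a Random Effect Hidden in Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Records in a large dataset often come in clusters that share a heavy-tailed random effect, while each record carries an error of its own. When the errors have the heavier tail, the usual estimators of the extreme value index converge to the index of the errors. We show that two records per cluster suffice to estimate the index $\gamma$ of the effect at a polynomial rate. The errors are additive and independent. Their laws are unknown and arbitrary, apart from a known bound on 90% of their mass. The effect satisfies a Hall-type second-order condition, and its left tail is no heavier than its right tail. For $r\ge2$ records per cluster and error tails of order at most $x^{-a}$, $a\geq0$, we determine the minimax rate up to constants, except on one critical surface, where we determine only its exponent. The rate has four regimes, and it equals the error-free rate exactly when $ra\ge1/\gamma$. Under an additional density-type bound on the errors, this condition becomes $ra+r-1\ge1/\gamma$. A single estimator adapts to $a$ and to a bounded second-order exponent at the cost of a logarithmic factor. High-level quantiles of the effect are also treated.

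**KEY WORDS:** Cluster subsampling; Deconvolution; Extreme value index; Minimax rate; Random effects.

## 1. INTRODUCTION

Extreme value theory describes a heavy tail by one number. If $P(A>x)\sim\beta x^{-\alpha}$, then the extreme value index $\gamma=1/\alpha$ governs the high-level quantiles of $A$ (de Haan and Ferreira, 2006). When $A$ is observed directly, the estimation of $\gamma$ is well understood. If the power law holds with relative error $O(x^{-\delta})$, the best rate from $n$ observations is $n^{-\delta/(2\delta+\alpha)}$, and the estimator of Hill (1975) attains it (Hall and Welsh, 1984; Drees, 2001). Carpentier and Kim (2015) and Boucheron and Thomas (2015) treat unknown $\delta$.

For massive datasets, Li et al. (2020) proposed averaging Hill-type estimators over random subsamples. Their theory covers independent records. In their Example 5 they also simulate the random effects model
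$$
X_{kj}=A_k+\varepsilon_{kj},\tag{1.1}
$$
where $k$ labels a cluster and $j$ a record within it. Their effect is Fréchet and their errors are Gaussian, so a record inherits the index of the effect. They note two further difficulties. A shift of the data can change the performance of their estimator considerably, and their data analysis leaves open whether some extreme records are outliers or belong to the underlying tail.

Model (1.1) brings these issues together. The error is an unknown random shift, and a heavy-tailed error produces outliers. Can the index of the effect still be estimated when the largest records are mostly errors? How many records should be read from each cluster?

Earlier results do not settle these questions. Kim and Kokoszka (2020) and Virta et al. (2024) give conditions under which contamination is negligible for the usual estimators. Momoki and Yoshida (2026) place random effects on the index itself, which is a different model. Methods for hidden regular variation (Ledford and Tawn, 1996; Resnick, 2002) would use the minimum of $r$ records. If the errors have tail exponent $a$, this minimum has tail exponent $\min(\alpha,ra)$, so it gives the wrong answer when $ra<\alpha$.

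On the other hand, Kotlarski (1967) showed that two records identify the law of $A$ up to location when the characteristic functions do not vanish. Li and Vuong (1998) and Comte and Kappus (2015) turned this into density estimators under moment conditions. However, deconvolution rates over smoothness classes are only logarithmic for Gaussian or Cauchy errors (Fan, 1991). We know of no earlier rate for $\gamma$ when $ra<\alpha$.

In this paper, we find the minimax rate for $\gamma$ in model (1.1). We assume independent errors whose bulk has a known scale bound, a second-order condition on the right tail of $A$, and a left tail that is no heavier. The error laws need no symmetry, density or moments, and their characteristic functions may vanish away from the origin. The rate is never slower than $n^{-\delta/(2\delta+2\alpha)}$. It is the error-free rate exactly when $ra\ge\alpha$. Otherwise there are three more regimes, and in two of them our estimator locates and discards the parts of the tail where errors tend to coincide. The upper and lower bounds agree up to constants off one critical surface.

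Several ingredients are borrowed. We use a derivative-free form of Kotlarski's identity and deconvolving kernels of the type in Stefanski and Carroll (1990). Characteristic functions near the origin were used for tail estimation by Welsh (1986), and the effect of a shift on the Hill estimator was studied by Gomes and Oliveira (2003). Our last step extends the ratio of tail frequencies in Carpentier and Kim (2015), and adaptation follows Lepski (1990). The new devices are a product of deconvolving kernels screened cell by cell, and a compound Poisson error law that masks a change of the index.

Section 2 presents the estimator and the theorems. Section 3 gives examples and the consequences for subsampling, and Section 4 concludes. Lemmas are in Appendix A and the proofs of the theorems in Appendix B.

## 2. THE METHODOLOGY

### 2.1. The Coincidence Estimator

Draw $n$ distinct clusters and $r\ge2$ distinct records from each. The data are independent copies of
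$$(X_1,\dots,X_r)=(A+\varepsilon_1,\dots,A+\varepsilon_r),$$
where $A,\varepsilon_1,\dots,\varepsilon_r$ are independent. The errors may have different laws. Split the clusters into three groups, each of size at least $\lfloor n/3\rfloor$.

Write $\mathcal Ff(t)=\int f(z)e^{-\mathrm itz}dz$. Fix a small frequency $b>0$, an integer $J\ge1$ and a range $[\alpha_-,\alpha_+]\subset(0,\infty)$ for $\alpha$. Fix also an even Schwartz probability density $\rho$ with $\mathcal F\rho$ supported in $[-b,b]$.

**Step 1 (The errors).** Let $\Phi(s,t)$ be the characteristic function of $(X_1,X_2)$, and $\Phi_j$ that of $X_j$. For $|s|,|t|\le b$, using the principal logarithm, put
$$\Gamma(s,t)=\log\Phi(s,t)-\log\Phi(s,0)-\log\Phi(0,t),$$
$$
G_j(t)=\frac1{\Phi_j(t)}\exp\left[\frac1b\left\{\int_0^t\Gamma(b,s)\,ds-\int_0^b\Gamma(s,t)\,ds-\frac t2\,\Gamma(b,-b)\right\}\right].\tag{2.1}
$$
Lemma 1 shows that $1/G_j$ is the characteristic function of $\varepsilon_j+\xi$ on $[-b,b]$, for one unknown shift $\xi$. Define $\hat G_j$ by inserting into (2.1) the empirical characteristic functions of the first group, each projected onto the disc $\{|z-1|\le1/2\}$.

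**Step 2 (The cells).** Choose a threshold $u$ and an integer $1\le M\le u$, and let $w=u/M$. For $M\le m<2M$ and $0\le l\le J$, define the cell $I_{ml}=[2^lmw,\,2^l(m+1)w)$. Let $g_{ml}$ be the symmetric tent function with base $I_{ml}$ and height one. With $\rho_l=2^{-l}\rho(2^{-l}\cdot)$, put $H_{ml}=g_{ml}*\rho_l$, so that $H_{ml}(z)=H_{m0}(2^{-l}z)$. Define
$$
\hat K_{mlj}(x)=\operatorname{Re}\frac1{2\pi}\int_{-b}^b\mathcal FH_{ml}(t)\,e^{\mathrm itx}\,\hat G_j(t)\,dt,\qquad
\hat U_{ml}=\prod_{j=1}^r\hat K_{mlj}(X_j).\tag{2.2}
$$
Given $A$, each factor is nearly unbiased for $H_{ml}(A-\xi)$. The product is typically small unless all $r$ records point to the same cell.

**Step 3 (Screening).** Let $\bar V_m$ be the average of $V_m=\sum_l|\hat U_{ml}|$ over the second group. We use two versions.

- The *screened* version keeps the set $\hat S$ of the $\lceil M/2\rceil$ indices with the smallest $\bar V_m$. We put $M_*=M$.
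- The *unscreened* version takes $M=\lfloor u\rfloor$ and keeps all indices in $\hat S$. We put $M_*=1$.

Write $\bar V=\sum_{m\in\hat S}\bar V_m$. Let $T_l$ be the average of $\sum_{m\in\hat S}\hat U_{ml}$ over the third group.

**Step 4 (The shift).** Because of $\xi$, the sequence $T_l$ is close to a combination of the sequences $2^{-l(\alpha+p)}$, $0\le p<J$. Define $c_l(x)$ and $\Psi$ by
$$
\prod_{p=0}^{J-1}(y-2^{-p}x)=\sum_{l=0}^Jc_l(x)y^l,\qquad \Psi(x)=\sum_{l=0}^Jc_l(x)T_l .
$$
Let $\hat x$ be the smallest positive root of $\Psi$, or $\hat x=1$ if no smallest positive root exists. Let $\hat\alpha$ be $-\log_2\hat x$ clipped to $[\alpha_-,\alpha_+]$. We call $\hat\gamma=1/\hat\alpha$ the *coincidence estimator*. For $J=1$, the root is simply $T_1/T_0$.

### 2.2. Theoretical Properties

Fix $\delta\in(0,J]$, $a\ge0$ and $B\ge4$. We use the following conditions.

- **(C1) (Tail of the Effect)** For some $\alpha\in[\alpha_-,\alpha_+]$, some $\beta\in[1/B,B]$ and all $x\ge1$,
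$$|P(A>x)-\beta x^{-\alpha}|\le Bx^{-\alpha-\delta},\qquad P(A<-x)\le Bx^{-\alpha}.$$
- **(C2) (Tail of the Errors)** For all $j$ and $x\ge B$, we have $P(|\varepsilon_j|>x)\le0.1\,(B/x)^a$.
- **(C3) (Spread of the Errors)** We have $a>0$, and $P(x\le\varepsilon_j\le x+1)\le B|x|^{-a-1}$ for all $j$ and $|x|\ge B$.

The first part of Condition (C1) is the second-order Pareto condition of Carpentier and Kim (2015). For large $B$ it follows from the tail condition of Li et al. (2020). The second part then holds, after enlarging $B$, for nonnegative and for symmetric effects. Condition (C2) with $a=0$ says only that each error lies in $[-B,B]$ with probability at least 0.9. Every law satisfies it for some $B$. Condition (C3) is optional, and it holds for Student's $t$ errors with $a$ degrees of freedom.

The frequency $b$ is fixed in Appendix A and depends only on $B$, $\alpha_-$ and $r$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $r,a,\delta,J,B,\alpha_\pm,b,\rho$, and in lower bounds also on the point $\alpha_0$ introduced below.

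**Theorem 1.** *There is a constant $u_0$ such that, for $u\ge u_0$,*
$$
E|\hat\gamma-\gamma|\lesssim M_*u^{-\delta}+\left(\frac{u^\alpha+u^{2\alpha-ra}M^{1-r}}n\right)^{1/2}+\frac{M_*u^\alpha}n.\tag{2.3}
$$
*This holds for the screened version under (C1)–(C2), and for the unscreened version under (C1)–(C3).*

Finer cells make a chance coincidence of $r$ errors rarer, by the factor $M^{1-r}$. Screening makes the weight function rough, which multiplies the bias by $M$. Taking $M\approx u^\lambda$ leads to the exponent
$$
\kappa=\max_{0\le\lambda\le\min(1,\delta/2)}\ \frac{\delta-\lambda}{2(\delta-\lambda)+2\alpha-\sigma},\qquad \sigma=\min\{\alpha,\ ra+(r-1)\lambda\}.\tag{2.4}
$$
Put $\Theta=ra+(r-1)\delta-2\alpha$. While $\sigma<\alpha$, the derivative of the fraction in $\lambda$ has the sign of $\Theta$. Once $\sigma=\alpha$, it is negative. Moreover, $\Theta>0$ implies $(\alpha-ra)/(r-1)<\delta/2$. Hence the maximum is as follows.

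| Regime | Range | $\lambda$ | $\kappa$ |
|---|---|---|---|
| I | $\alpha\le ra$ | $0$ | $\dfrac{\delta}{2\delta+\alpha}$ |
| II | $\alpha>ra,\ \Theta\le0$ | $0$ | $\dfrac{\delta}{2\delta+2\alpha-ra}$ |
| III | $ra<\alpha\le ra+r-1,\ \Theta>0$ | $\dfrac{\alpha-ra}{r-1}$ | $\dfrac{\delta-\lambda}{2(\delta-\lambda)+\alpha}$ |
| IV | $\alpha>ra+r-1,\ \Theta>0$ | $1$ | $\dfrac{\delta-1}{2\delta+2\alpha-ra-r-1}$ |

We call the parameters *critical* if $\alpha>ra$ and $\Theta=0$. Under (C3), the relevant exponent is
$$
\kappa'=\frac{\delta}{2\delta+2\alpha-\min\{\alpha,\ ra+r-1\}}.
$$

Fix $\alpha_0\in(\alpha_-,\alpha_+)$. Let $\mathcal P_n$ be the set of models that satisfy (C1)–(C2) with $|\alpha-\alpha_0|\le1/\log n$. Let $\mathcal P_n'$ be the subset that also satisfies (C3). Write $\mathcal R(\mathcal P)=\inf_{\tilde\gamma}\sup_{\mathcal P}E|\tilde\gamma-\gamma|$, where the infimum runs over all estimators based on the $n$ clusters. The next theorem is our main result.

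**Theorem 2.** *Evaluate $\kappa$, $\kappa'$ and $\Theta$ at $\alpha_0$, and let $n\to\infty$.*

*(i) If the parameters are not critical, then $\mathcal R(\mathcal P_n)\asymp n^{-\kappa}$. If they are critical, then $n^{-\kappa-o(1)}\le\mathcal R(\mathcal P_n)\lesssim n^{-\kappa}$.*

*(ii) If $a>0$, then $\mathcal R(\mathcal P_n')\asymp n^{-\kappa'}$.*

*The lower bounds remain true if the errors have a common law that is revealed to the statistician.*

Thus, in the worst case, knowing the error law would not improve the rate, apart from a possible factor $n^{o(1)}$ at critical parameters. The loss in Regimes II–IV comes from clusters whose $r$ errors are all large and nearly equal.

The best tuning depends on $\alpha$, $a$ and $\delta$. The next theorem removes this dependence.

**Theorem 3.** *Let $B$, $J$ and $\alpha_\pm$ be known. The following bounds hold uniformly under (C1)–(C2), with $\kappa$ evaluated at the true $\alpha$.*

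*(i) If $a$ and $\delta$ are known, there is an estimator with error $O_p(n^{-\kappa})$.*

*(ii) There is one estimator, depending on neither $a$ nor $\delta$, with error $O_p(n^{-\kappa}\log^4n)$ for every $a\ge0$ and $\delta\in(0,J]$. If (C3) also holds, the same estimator has error $O_p(n^{-\kappa'}\log^4n)$.*

Finally, let $q_{1-\tau}$ be the $(1-\tau)$-th quantile of the unobserved effect.

**Theorem 4.** *Suppose that the parameters are not critical at $\alpha_0$, and that $\tau=\tau_n\to0$. An estimator with $\hat q/q_{1-\tau}\xrightarrow{p}1$ uniformly over $\mathcal P_n$ exists if and only if $\log(1/\tau_n)=o(n^\kappa)$.*

## 3. EXAMPLES AND SUBSAMPLING DESIGN

### 3.1. Three Models

The rates below are computed from Theorem 2, with $B$ large enough. They refer to the classes that contain the stated laws.

**Example 1 (Gaussian errors).** Any $a$ is admissible, so two records per cluster give the error-free rate for every $\alpha$ and $\delta$. The mean of the errors need not be known. For the Fréchet(1) effect simulated by Li et al. (2020), we have $\alpha=\delta=1$ and the rate is $n^{-1/3}$.

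**Example 2 (Cauchy errors).** Let $A$ follow the $t(3)$ distribution, so that $\gamma=1/3$ and $\delta=2$, and let $r=2$. A single record and the cluster mean both have index 1, and the cluster minimum has index $1/2$. The Hill estimator is inconsistent for $\gamma$ on all three. Yet (C3) holds with $ra+r-1=3=\alpha$, so the coincidence estimator attains the error-free rate $n^{-2/7}$. Under (C2) alone, with $a=1$, the minimax rate is $n^{-1/4}$.

**Example 3 (Gross errors).** Let $\alpha=\delta=1$ and $a=0$. Each record may then be corrupted, independently and with probability up to 0.1, by an additive error of arbitrary law. The exponent is $1/4$ for $r=2$ and $r=3$. For $r\ge4$ it is $(r-2)/(3r-5)$, which increases to the error-free value $1/3$.

### 3.2. How Many Records per Cluster

One record per cluster is not enough. Let $A$ and $A'$ be independent Pareto variables with different exponents, both at least $a$. Either can play the effect and the other the error, and the sum is the same. Hence $\gamma$ is not determined by the marginal law of a record.

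Now fix $a>0$ and a budget of $N$ records. Reading $r=\max\{2,\lceil\alpha_+/a\rceil\}$ records from each of $\lfloor N/r\rfloor$ clusters gives the rate $N^{-\delta/(2\delta+\alpha)}$. This is the best rate available from $N$ direct observations of the effect.

## 4. CONCLUDING REMARKS

Under Conditions (C1)–(C2), the extreme value index of a random effect can be estimated at a polynomial rate from two records per cluster, however heavy the errors are. The best exponent is (2.4).

Three questions remain. First, at critical parameters our bounds differ by a factor $n^{o(1)}$, and we expect the exact rate to contain a power of $\log n$. Second, the independence of the errors within a cluster is essential to our proofs. An error shared by all records cannot be told apart from the effect, but weaker dependence may be tractable. Third, our results concern rates. We have not studied confidence intervals or finite-sample performance.

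## APPENDIX A. LEMMAS

Let $F$ be the law of $A$, and let $\varphi$ and $\psi_j$ be the characteristic functions of $A$ and $\varepsilon_j$. Lemmas 1–5 assume (C1)–(C2) and $u\ge u_0$. In particular, $P(|A|>x)\le3Bx^{-\alpha}$ for $x\ge1$, and $|1-\psi_j(t)|\le B|t|+1/5$.

Let $\vartheta\le1$ be a smooth even probability density supported in $[-1,1]$. Define the Schwartz function $\chi$ by $\mathcal F\chi=\mathbf 1_{[-2,2]}*\vartheta$. Then $\mathcal F\chi=1$ on $[-1,1]$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|\chi\|_1\le2\|\vartheta\|_2\le2$. We fix $b\le1/r$ so small that, for all models satisfying (C1)–(C2),
$$
\sup_{|t|\le2b}|1-\varphi(t)|\le\tfrac1{20},\qquad \sup_{|t|\le b}|1-\psi_j(t)|\le\tfrac9{40},\qquad bB\|\chi'\|_1\le\tfrac1{10}.\tag{A.1}
$$

**Lemma 1.** *There is a real $\xi$ with $|\xi|\le1/b$ such that $G_j(t)=e^{-\mathrm it\xi}/\psi_j(t)$ for all $j$ and $|t|\le b$. Moreover, $\sup_{|t|\le b}E|\hat G_j(t)-G_j(t)|^2\lesssim1/n$.*

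*Proof.* We have $\Phi(s,t)=\varphi(s+t)\psi_1(s)\psi_2(t)$ and $\Phi_j=\varphi\psi_j$. By (A.1), these functions and their factors lie in the disc $\{|z-1|\le1/2\}$. Their arguments are at most $\pi/6$ in size, so their logarithms add. With $L=\log\varphi$, this gives $\Gamma(s,t)=L(s+t)-L(s)-L(t)$. Hence
$$
\int_0^b\Gamma(s,t)\,ds=\int_0^t\{L(b+s)-L(s)\}\,ds-bL(t)=\int_0^t\Gamma(b,s)\,ds+tL(b)-bL(t).
$$
Also $\Gamma(b,-b)=-2\operatorname{Re}L(b)$. The exponent in (2.1) is therefore $L(t)-\mathrm it\xi$ with $\xi=\operatorname{Im}L(b)/b$. This proves the first claim.

At each point, an empirical characteristic function has mean squared error $O(1/n)$. Projection onto the disc does not increase the error. On the disc, $\log z$ and $1/z$ are bounded and Lipschitz. The second claim now follows from Minkowski's integral inequality. ∎

Let $K_{mlj}$ be the kernel in (2.2) with $G_j$ in place of $\hat G_j$. Put
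$$
\Delta_{mlj}=\hat K_{mlj}-K_{mlj},\qquad \eta=\max_{m,l,j}\|\Delta_{mlj}\|_\infty,\qquad \zeta^2=\sum_{l,j}\sup_x\sum_m\Delta_{mlj}(x)^2 .
$$
Note that $\eta\le\zeta$. Part (b) of the next lemma is a quantitative form of Wiener's lemma.

**Lemma 2.** *(a) $EK_{mlj}(z+\varepsilon_j)=H_{ml}(z-\xi)$ for every real $z$.*

*(b) We have $\sup_x\sum_m|K_{mlj}(x)|\lesssim1$. There is a measure $R$ with $R\{|y|\ge x\}\lesssim(1+x)^{-a}$ for $x\ge0$, such that*
$$E|K_{mlj}(z+\varepsilon_j)|\le R(I_{ml}-z).$$
*Under (C3), $R$ has a density $\lesssim(1+|y|)^{-a-1}$.*

*(c) $E\eta^2\lesssim1/n$ and $E\zeta^2\lesssim M_*/n$.*

*Proof.* Part (a) follows from Lemma 1 and Fourier inversion.

For (b), let $\chi_b=b\chi(b\,\cdot)$ and $f(y)=\chi_b(y)-E\chi_b(y+\varepsilon_j)$. Then $\mathcal Ff=1-\psi_j$ on $[-b,b]$. Splitting according to whether $|\varepsilon_j|\le B$ gives
$$\|f\|_1\le bB\|\chi'\|_1+0.2\|\chi\|_1\le1/2.$$
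Thus $D=\rho_l+\sum_{p\ge1}\rho_l*f^{*p}$ satisfies $\|D\|_1\le2$ and $\mathcal FD=\mathcal F\rho_l/\psi_j$. It follows that $K_{mlj}(x)=(g_{ml}*D)(x-\xi)$. Since $0\le g_{ml}\le\mathbf 1_{I_{ml}}$, we get $\sum_m|K_{mlj}|\le2$.

By (C2), $\int_{|y|\ge x}|f|\lesssim(1+x)^{-a}$. If a sum of $p$ terms is at least $x$ in size, one of the terms is at least $x/p$ in size. Hence
$$\int_{|y|\ge x}|f|^{*p}\lesssim p^{1+a}2^{-p}(1+x)^{-a}.$$
Summing over $p$ gives the same tail order for $|D|$. Let $R$ be the sum, over $l$ and $j$, of the images of $P(\varepsilon_j\in de)\,|D(y)|\,dy$ under $(e,y)\mapsto e-\xi-y$. This measure has the stated properties.

Under (C3) we have $|f(y)|\lesssim(1+|y|)^{-a-1}$. The same largest-term argument gives $|f|^{*p}(y)\lesssim p^{2+a}2^{-p}(1+|y|)^{-a-1}$. This order is preserved by summation over $p$ and by convolution with $\rho_l$ and with the error law.

For (c), note that $|\mathcal FH_{ml}|$ does not depend on $m$, and that $\int|\mathcal FH_{ml}|\le\int|\mathcal Fg_{ml}|=2\pi$. Lemma 1 and Minkowski's inequality give $E\eta^2\lesssim1/n$. For the screened version, use $\zeta^2\lesssim M\eta^2$. For the unscreened version, write $\Delta_{mlj}=\operatorname{Re}(g_{ml}*e)$, where $\mathcal Fe=\mathcal F\rho_l\,(\hat G_j-G_j)$. The Cauchy–Schwarz inequality on each cell gives $\sum_m\Delta_{mlj}(x)^2\le2^lw\|e\|_2^2$. Here $w\le2$, and $E\|e\|_2^2\lesssim1/n$ by Plancherel's theorem. ∎

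The next lemma shows that, for any error law, coincidences are rare in at least half of the cells. The deletion argument is in the spirit of the weak-type summation inequality of Stein et al. (1981). Put
$$v=u^{-\alpha}+u^{-ra}M^{1-r}.$$

**Lemma 3.** *There is a nonrandom set $S^*$ of $\lceil M/2\rceil$ indices such that*
$$
\sum_{m\in S^*}\sum_{l=0}^J\int R(I_{ml}-z)^r\,F(dz)\lesssim v .
$$
*If (C3) holds and $M=\lfloor u\rfloor$, the same bound holds for the sum over all indices.*

*Proof.* Let $\epsilon=1/(2J+2)$. For each $l$ we delete at most $\epsilon M$ indices, so at least $\lceil M/2\rceil$ survive. We treat $l=0$. The other levels follow on replacing $(u,w)$ by $(2^lu,2^lw)$.

The cells are disjoint, so $\sum_mR(I_{m0}-z)^r\lesssim1$. Hence the region $|z|>u/2$ contributes $O(u^{-\alpha})$. Under (C3) with $M=\lfloor u\rfloor$, the region $|z|\le u/2$ contributes $O(u^{1-r(a+1)})$. This proves the last claim.

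In general, put $F_p=F\{((p-1)w,pw]\}$ for $|p|\le M$, and $F_p=0$ otherwise. Put $R_q=R\{[qw,(q+2)w)\cap[u/2,\infty)\}$. Then $\sum_qR_q\le\bar R:=Cu^{-a}$. The region $|z|\le u/2$ contributes at most $\sum_qR_q^rF_{m-q}$ to the index $m$.

Let $F_{(1)}\ge F_{(2)}\ge\cdots$ be the ordered values of $F_p$. For $s\ge12$, at least $s/3$ of the $s$ largest values belong to intervals contained in $\{|z|\ge sw/6\}$. Hence $F_{(s)}\lesssim s^{-1}(sw)^{-\alpha}$. Since $F_{(s)}\le1$, $w\ge1$, and $F_{(s)}=0$ for $s>3M$, we obtain
$$
F_{(s)}\lesssim Ys^{-r}\quad\text{for all }s\ge1,\qquad Y=1+M^{r-1}u^{-\alpha}.
$$
For each $q$, delete the indices $m$ for which $F_{m-q}$ is among the $s_q=\lfloor\epsilon MR_q/\bar R\rfloor$ largest values. This deletes at most $\epsilon M$ indices in all. The remaining indices contribute at most
$$
\sum_qR_q^r\sum_{s>s_q}F_{(s)}\lesssim Y\sum_qR_q^r(s_q+1)^{1-r}\le Y\bar R^r(\epsilon M)^{1-r}\lesssim v.\qquad∎
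$$

Let $W=\sum_{m\in\hat S}H_{m0}^r$ and $\mu_l=\int W\{2^{-l}(z-\xi)\}F(dz)$. The next lemma is deterministic.

**Lemma 4.** *We have $|\hat\gamma-\gamma|\lesssim M_*u^{-\delta}+u^\alpha\max_l|T_l-\mu_l|$.*

*Proof.* We first record three properties of $W$.

First, $0\le W\le\mathbf 1_{[u,2u]}*\rho\le1$ and $|W'|\le r\,\mathbf 1_{[u,2u]}*|\rho'|$. So outside $[u/2,3u]$, the supremum of $W$ and the integral of $|W'|$ are smaller than any power of $1/u$.

Second, $H_{m0}\ge\frac12\int_0^{1/4}\rho$ on the middle half of $I_{m0}$. This constant is positive because $\rho$ is analytic. Hence $\int_u^{2u}W\gtrsim u$.

Third, $\|W'\|_1\lesssim M_*$. For the screened version, each $H_{m0}^r$ has total variation at most $2r$. For the unscreened version, $\mathcal F(H_{m0}^r)$ is supported in $[-1,1]$ and $w\le2$. By Poisson summation, the sum of the translates $H_{m0}^r$ over all integers $m$ is constant. Thus $W'$ is also minus the sum of the derivatives over the integers $m\notin\hat S$. Using the two representations gives $|W'(z)|\lesssim(1+\min\{|z-u|,|z-2u|\})^{-2}$.

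Now $\mu_l=\int W'(z)P(A>2^lz+\xi)\,dz$. On $[u/2,3u]$, apply (C1) and expand $(2^lz+\xi)^{-\alpha}$ in $\xi$. Since $J\ge\delta$,
$$
\mu_l=\sum_{p=0}^{J-1}b_p2^{-l(\alpha+p)}+O(M_*u^{-\alpha-\delta}),\qquad
b_p=\beta\binom{-\alpha}p\xi^p\int_{u/2}^{3u}W'(z)z^{-\alpha-p}dz.\tag{A.2}
$$
Integration by parts gives $|b_p|\lesssim u^{-\alpha-p}$ and
$$
b_0=\{1+O(1/u)\}\,\alpha\beta\int_{u/2}^{3u}W(z)z^{-\alpha-1}dz\asymp u^{-\alpha}.\tag{A.3}
$$

Let $e$ denote the right side of the lemma, and let $x_0=2^{-\alpha}$. The coefficients $c_l(x_0)$ annihilate the sum in (A.2), so $\Psi(x_0)/b_0=O(e)$. Further, the coefficients of $\Psi/b_0$ are within $O(e+1/u)$ of those of $\prod_{p<J}(x_0-2^{-p}x)$. That polynomial has the simple roots $x_0,2x_0,\dots,2^{J-1}x_0$.

If $e+1/u$ is below a small constant, then $\Psi$ has exactly one real root near each of these, and $|\Psi'|/b_0\gtrsim1$ near $x_0$. Hence $|\hat x-x_0|\lesssim e$, which gives the claim. Otherwise $e\gtrsim1$, provided $u_0$ is large, and the claim holds because $\hat\gamma$ is bounded. ∎

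Let $E_1$ denote expectation given the first group, and $E_2$ expectation given the first two groups. Put $\Xi=\sum_l|T_l-E_2T_l|$.

**Lemma 5.** *On the event $\{\zeta\le1\}$ the following hold.*

*(a) $\max_l|T_l-\mu_l|\lesssim\eta u^{-\alpha}+\zeta^2+\Xi$.*

*(b) $E_2\Xi^2\lesssim(\bar V+Z)/n$, for some $Z\ge0$ with $E_1Z\lesssim M_*/n$.*

*(c) $E_1\bar V\lesssim v+\zeta^2$ for the screened version. Under (C3), this also holds for the unscreened version.*

*Proof.* Put $e_{mlj}(z)=E_1|\Delta_{mlj}(z+\varepsilon_j)|$. Then $e_{mlj}\le\eta\le1$, and $\sum_{m,l,j}e_{mlj}(z)^2\le\zeta^2$ by Jensen's inequality.

Given $A=z$, the factors of $\hat U_{ml}$ are independent. By Lemma 2(a), the $j$-th has mean within $e_{mlj}(z)$ of $H_{ml}(z-\xi)\in[0,1]$. Expanding the product and using $r\ge2$ gives
$$
\left|E_1(\hat U_{ml}\mid A=z)-H_{ml}(z-\xi)^r\right|\lesssim\eta H_{ml}(z-\xi)+\sum_je_{mlj}(z)^2 .
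$$
Also $\sum_mEH_{ml}(A-\xi)\lesssim u^{-\alpha}$, by (C1) and the rapid decay of $\rho$. Summing over $m\in\hat S$ proves (a).

By Lemma 2(b),
$$\sum_mV_m\lesssim\sum_{m,l,j}\left\{|K_{mlj}(X_j)|^r+|\Delta_{mlj}(X_j)|^r\right\}\lesssim1.$$
Let $C_0$ be a constant bounding $\sum_mV_m$, and write $V(S)=E_1\sum_{m\in S}V_m$ for a fixed set $S$. Then $E_2\Xi^2\lesssim V(\hat S)/n$.

Any variable $Y\in[0,1]$ satisfies $E\exp(EY/2-Y)\le1$. Let $n_2$ be the size of the second group. For each fixed $S$ and $t>0$, Markov's inequality then shows that
$$V(S)/2-\sum_{m\in S}\bar V_m>C_0t/n_2$$
has conditional probability at most $e^{-t}$. There are at most $2^{M_*}$ possible values of $\hat S$. A union bound shows that $Z=\{V(\hat S)-2\bar V\}_+$ satisfies $E_1Z\lesssim M_*/n$. This proves (b).

Finally, Lemma 2(b) gives
$$E_1(|\hat U_{ml}|\mid A=z)\le\prod_j\{R(I_{ml}-z)+e_{mlj}(z)\}\lesssim R(I_{ml}-z)^r+\sum_je_{mlj}(z)^2.$$
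In the screened version, $\bar V\le\sum_{m\in S^*}\bar V_m$. In both versions, (c) now follows from Lemma 3. ∎

The last lemma supplies the masking errors. For finite measures, let $d_H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This quantity is subadditive under addition of measures, and it does not increase under Markov kernels.

Let $z_c\ge1$ and $p_c\in(0,1]$ be indexed by a countable set, with $\sum_cp_c<\infty$. Let $Q$ be the law of
$$
\varepsilon=U+\sum_c\sum_{s=1}^{N_c}Y_{cs}.\tag{A.4}
$$
Here $U$ is uniform on $[0,1]$, $N_c$ is Poisson with mean $p_c$, $Y_{cs}$ is uniform on $[z_c-1,z_c+2]$, and all are independent. For a finite measure $\mu$, let $P_\mu$ be the $\mu$-mixture over $z$ of the laws of $(z+\varepsilon_1,\dots,z+\varepsilon_r)$, where the $\varepsilon_j$ are independent with law $Q$.

**Lemma 6.** *For $i=0,1$, let $\mu_i$ be the sum of an atom of mass $m_i\ge1/2$ at the origin and of measures $\mu_{ic}$. Suppose that $\mu_{ic}$ is carried by $[z_c,z_c+1]$ and has mass at most $e_c$. Then*
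$$
d_H^2(P_{\mu_0},P_{\mu_1})\lesssim(m_0-m_1)^2+\Big(\sum_ce_c\Big)^2+\sum_ce_c^2\,p_c^{-r}.
$$

*Proof.* Let $Y_c$ be one more independent jump of type $c$, and let $Q_c$ be the law of $\varepsilon+Y_c$. The density of $U+Y_c$ equals $1/3$ on $[z_c,z_c+2]$. So for $z\in[z_c,z_c+1]$, the law of $z+U$ is at most three times that of $U+Y_c$. Adding the jumps in (A.4) shows that the law of $z+\varepsilon$ is at most $3Q_c$.

The Poisson identity $E\{N_cf(\varepsilon)\}=p_cEf(\varepsilon+Y_c)$ gives $dQ_c/dQ=E(N_c\mid\varepsilon)/p_c$. Let $N_{cj}$ be the count belonging to $\varepsilon_j$, and put $\Lambda_c=\prod_j(N_{cj}/p_c)$. With respect to $Q^{\otimes r}$, the density of $P_{\mu_0}$ is at least $1/2$. It differs from the density of $P_{\mu_1}$ by at most
$$
|m_0-m_1|+3^r\,E\Big(\sum_ce_c\Lambda_c\,\Big|\,\varepsilon_1,\dots,\varepsilon_r\Big).
$$
Therefore $d_H^2$ is at most twice the second moment of this expression. The $\Lambda_c$ are independent, with mean 1 and second moment $(1+1/p_c)^r\le(2/p_c)^r$. Jensen's inequality completes the proof. ∎

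## APPENDIX B. PROOF OF THEOREMS

### B.1. Proof of Theorem 1

Since $\hat\gamma$ is bounded, Lemmas 4 and 5(a) give
$$
|\hat\gamma-\gamma|\lesssim M_*u^{-\delta}+\eta+u^\alpha\zeta^2+u^\alpha\,\Xi\,\mathbf 1\{\zeta\le1\}.\tag{B.1}
$$
By Lemma 2(c), $E\eta\lesssim n^{-1/2}$ and $E\zeta^2\lesssim M_*/n$. By Lemma 5(b) and (c),
$$E\,\Xi^2\mathbf 1\{\zeta\le1\}\lesssim(v+M_*/n)/n.$$
Taking expectations in (B.1) yields (2.3). ∎

### B.2. Proof of Theorem 2

For $\mathcal P_n$, take $\lambda$ from the table and $\sigma$ from (2.4). For $\mathcal P_n'$, take $\lambda=0$ and $\sigma=\min\{\alpha_0,ra+r-1\}$. Choose $u=2^{l_0}$, with $l_0$ an integer, such that
$$
u^{2(\delta-\lambda)+2\alpha_0-\sigma}\asymp n.\tag{B.2}
$$
In both cases, the claimed rate is $u^{\lambda-\delta}$.

*1. Proof of the upper bounds.*

Use the screened version with $M=\lfloor u^\lambda\rfloor$ for $\mathcal P_n$, and the unscreened version for $\mathcal P_n'$. On both classes $u^\alpha\asymp u^{\alpha_0}$. By (B.2), the first two terms of (2.3) are $O(u^{\lambda-\delta})$. The third is $O(u^\lambda u^{2(\lambda-\delta)})$, which is no larger because $\lambda\le\delta/2$.

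*2. Proof of the lower bounds.*

Write $\alpha=\alpha_0$. For $\mathcal P_n$, assume first that the parameters are not critical. We build two laws for the effect and one law for the errors. The small constants $c_1$, $c_2$ and $c_3$ are chosen in that order.

**Step 1 (Two Pareto tails).** Let $h=c_3u^{\lambda-\delta}$, so that $h\log u\to0$. For $x\ge1$, put
$$
f_0(x)=\tfrac14\alpha x^{-\alpha-1},\qquad f_1(x)=\tfrac14(\alpha+h)u^hx^{-\alpha-h-1}.
$$
Complete each to a probability law by an atom at the origin. For $l\ge0$, put
$$x_l=2^l,\qquad y_l=x_l/u,\qquad s_l=1+|l-l_0|.$$
On the block $[x_l,2x_l)$ we have $|f_1-f_0|\le d_l/x_l$, where $d_l=C_1hs_lx_l^{-\alpha}$ and $C_1$ is a constant. We call $f_i-\min(f_0,f_1)$ the *excess* of the $i$-th law.

**Step 2 (Moving the excess).** Put
$$\nu_l=d_lx_l^{\alpha+\delta}/c_1=(C_1c_3/c_1)\,s_lu^\lambda y_l^\delta .$$
Each block is treated in one of three ways.

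- If $\nu_l\le1$, the block is *erased*. Its excess is moved to the origin.
- If $\nu_l>1$, $l>l_0$ and $\sigma=\alpha$, the block is *exposed*. It is left unchanged.
- Every other block is *masked*. It is cut into $M_l$ equal cells, where $M_l=\min\{\lceil\nu_l\rceil,x_l\}$ for $\mathcal P_n$ and $M_l=x_l$ for $\mathcal P_n'$. If $M_l<x_l$, the excess in each cell is moved to the left endpoint of the cell. If $M_l=x_l$, the cells have unit length and nothing is moved.

Call the resulting laws $F_0$ and $F_1$. The mass moved from an erased block, or within one cell, is at most $c_1x_l^{-\alpha-\delta}$. The survival function at $x\geq 1$ is affected only by the cell containing $x$ and by the erased blocks that meet $(x,\infty)$. It therefore changes by $O(c_1x^{-\alpha-\delta})$. For small $c_1$ and large $n$, both laws satisfy (C1). Their tail exponents are $\alpha$ and $\alpha+h$, and their constants $\beta$ are $1/4$ and $u^h/4$.

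We take $c_3$ so small that $\nu_l\le s_lu^\lambda y_l^\delta$ for all $l$, and that all blocks with $l\le l_0$ are erased when $\lambda=0$.

**Step 3 (The errors).** Let $c$ run over the cells of the masked blocks, and let $z_c$ be the left endpoint of the cell. For a cell in block $l$, put
$$p_c=c_2\,x_l^{-a}s_l^{-2}/M_l.$$
Define $Q$ by (A.4). Its jump intensity $\Pi$ has total mass at most $4c_2\le1$, and $\Pi(x,\infty)\lesssim c_2x^{-a}$. If $k$ jumps sum to more than $x/2$, one of them exceeds $x/(2k)$. Thus, for $x\ge B$,
$$
Q(x,\infty)\le\sum_{k\ge1}\frac{\Pi\{(x/(2k),\infty)\}}{(k-1)!}\lesssim c_2x^{-a}.
$$
The errors are nonnegative, so (C2) holds for small $c_2$. For $\mathcal P_n'$, the measure $\Pi$ has density $\lesssim c_2x^{-a-1}$. The same largest-jump argument gives this order for the density of $Q$ beyond $B$, so (C3) holds as well.

**Step 4 (The distance).** Let $\mu_i$ consist of the atom of $F_i$ at the origin and its excess in the masked blocks. The measures $F_0-\mu_0$ and $F_1-\mu_1$ agree outside the exposed blocks. Their squared Hellinger distance is therefore $\lesssim\sum_{\rm exposed}d_l^2x_l^\alpha$.

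Apply Lemma 6 to $\mu_0$ and $\mu_1$, with $e_c=d_l/M_l$. Since $F_0$ and $F_1$ have the same total mass, $|m_0-m_1|$ is at most the sum of $d_l$ over the blocks that are not erased. So is $\sum_ce_c$. By the Cauchy–Schwarz inequality, the square of this sum is $\lesssim\sum s_l^2d_l^2$, taken over the same blocks. Subadditivity now gives
$$
d_H^2(P_{F_0},P_{F_1})\lesssim h^2\sum_{\rm exposed}s_l^4x_l^{-\alpha}+h^2\sum_{\rm masked}s_l^{2r+2}x_l^{ra-2\alpha}M_l^{r-1}.\tag{B.3}
$$

We claim that both sums are $O(u^{\sigma-2\alpha})$. Exposed blocks occur only when $\sigma=\alpha$ and $l>l_0$, so the first sum is $O(u^{-\alpha})$, as claimed. In Regime I, and for $\mathcal P_n'$ with $\sigma=\alpha$, there are no masked blocks. In the remaining cases, each masked block falls into one of three groups.

- *Regime II.* All masked blocks have $l>l_0$, and $\sigma=ra$. Since $M_l\le2\nu_l$, the summand is $\lesssim u^{\sigma-2\alpha}s_l^{3r+1}y_l^\Theta$. The series over $l>l_0$ converges because $\Theta<0$.
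- *Regimes III and IV, with $l\le l_0$.* Here $\sigma=ra+(r-1)\lambda$, and $M_l\le2\nu_l$ gives the same bound on the summand. The series over $l\le l_0$ is bounded because $\Theta>0$.
- *Regime IV, or $\mathcal P_n'$ with $\sigma<\alpha$, with $l>l_0$.* Here $\sigma=ra+r-1$. Since $M_l\le x_l$, the summand is at most $u^{\sigma-2\alpha}s_l^{2r+2}y_l^{\sigma-2\alpha}$, which is summable.

This proves the claim. By (B.2) and (B.3),
$$d_H^2(P_{F_0},P_{F_1})\lesssim h^2u^{\sigma-2\alpha}\asymp c_3^2/n,$$
with constants that do not depend on $c_3$. For small $c_3$, the total variation distance between $P_{F_0}^{\otimes n}$ and $P_{F_1}^{\otimes n}$ is therefore at most $1/2$. The two values of $\gamma$ differ by an amount of order $h$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives a risk $\gtrsim h\asymp u^{\lambda-\delta}$. Both models use the same error law, so revealing it does not help.

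Finally, suppose that the parameters are critical. For any $\delta'>\delta$, the class with $\delta'$ is contained in the class with $\delta$, and it is not critical. The construction above does not involve $J$, so it applies to $\delta'$. Since (2.4) is continuous in $\delta$, letting $\delta'\downarrow\delta$ gives the lower bound $n^{-\kappa-o(1)}$. ∎

### B.3. Proof of Theorem 3

Write $\ell=\log n$. Let the pilot $\tilde\alpha$ be the screened estimator of $\alpha$ with $M=1$ and $u=e^{\sqrt\ell}$, computed from half of the clusters. Theorem 1 gives $E|\tilde\alpha-\alpha|=o(1/\ell)$. So $|\tilde\alpha-\alpha|\le1/\ell$ with probability tending to one. On this event, $u^{\tilde\alpha}\asymp u^\alpha$ for all $1\le u\le n^{1/\alpha_-}$.

*1. Proof of Conclusion (i).*

Compute $\lambda$ and $\kappa$ at $\tilde\alpha$. Take $u=n^{\kappa/(\delta-\lambda)}$, which is at most $n^{1/\alpha_-}$, and $M=\lfloor u^\lambda\rfloor$. Apply Theorem 1, conditionally on the pilot, to the other half of the clusters. As in B.2, the error is $O_p(n^{-\kappa(\tilde\alpha)})$. By (2.4), $\kappa$ is a maximum of uniformly Lipschitz functions of $\alpha$. Hence $n^{-\kappa(\tilde\alpha)}\asymp n^{-\kappa(\alpha)}$ on the event above.

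*2. Proof of Conclusion (ii).*

Consider all screened and unscreened estimators for which $u$ and $M$ are powers of two and $\ell\le u\le n^{1/\alpha_-}$. There are $O(\ell^2)$ of them. For $d\in[0,J]$, give each the radius
$$
\varrho(d)=\ell^4\left[M_*u^{-d}+n^{-1/2}+u^{\tilde\alpha}\left\{(\bar V/n)^{1/2}+M_*/n\right\}\right].
$$
Let $\hat d$ be the largest $d$ for which the closed intervals $\hat\gamma\pm\varrho(d)$ have a common point. For large $n$, they do at $d=0$. Let $\hat\gamma_{\rm ad}$ be the midpoint of their intersection at $\hat d$.

For each estimator, consider the inequalities
$$
\eta^2\le\frac{\ell^3}n,\qquad \zeta^2\le\frac{\ell^3M_*}n,\qquad Z\,\mathbf 1\{\zeta\le1\}\le\frac{\ell^3M_*}n,\qquad \Xi^2\,\mathbf 1\{\zeta\le1\}\le\frac{\ell^3(\bar V+Z)}n .
$$
By Lemmas 2(c) and 5(b) and Markov's inequality, each fails with probability $O(\ell^{-3})$. This does not require (C3). So with probability tending to one, they hold for all the estimators at once. For large $n$, (B.1) then shows that $\gamma$ lies in every interval $\hat\gamma\pm\varrho(\delta)$.

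On this event $\hat d\ge\delta$. The radii decrease in $d$, so $|\hat\gamma_{\rm ad}-\gamma|\le2\varrho(\delta)$ for every member of the family. Take the member obtained by rounding the tuning of B.2, at the true $\alpha$, down to powers of two. For it, $P(\zeta>1)\to0$, and Lemma 5(c) gives $\bar V=O_p(v+M_*/n)$. Hence its radius is $O_p(\ell^4n^{-\kappa})$. Under (C3), the corresponding unscreened member has radius $O_p(\ell^4n^{-\kappa'})$. ∎

### B.4. Proof of Theorem 4

By (C1), $q_{1-\tau}=(\beta/\tau)^\gamma\{1+o(1)\}$ uniformly as $\tau\to0$.

For sufficiency, take $u$, $W$ and $T_0$ from the pilot in B.3, and put
$$
\tilde\beta=|T_0|\Big/\left\{\tilde\alpha\int_{u/2}^{3u}W(z)z^{-\tilde\alpha-1}dz\right\}.
$$
Lemmas 2(c) and 5, together with (A.2), give $T_0/b_0\xrightarrow{p}1$. Since $(\tilde\alpha-\alpha)\log u\xrightarrow{p}0$, it follows from (A.3) that $\tilde\beta/\beta\xrightarrow{p}1$. Let $\hat q=(\tilde\beta/\tau)^{\hat\gamma}$, with $\hat\gamma$ from Theorem 3(i). Then, uniformly over $\mathcal P_n$,
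$$\log(\hat q/q_{1-\tau})=(\hat\gamma-\gamma)\log(1/\tau)+o_p(1).$$
This tends to zero in probability if $\log(1/\tau)=o(n^\kappa)$.

For necessity, suppose that $\log(1/\tau_n)\ge cn^\kappa$ along a subsequence, for some $c>0$. Take $F_0$ and $F_1$ from B.2. Both of their constants $\beta$ tend to $1/4$, and their indices differ by an amount of order $n^{-\kappa}$. So the ratio of their $(1-\tau_n)$-th quantiles stays away from 1 along the subsequence. A uniformly ratio-consistent estimator would then distinguish the two models with error probabilities tending to zero. This is impossible, because their total variation distance is at most $1/2$. ∎
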